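# Efficiency of kernel mean estimates with data missing at random and flatness of the covariable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraty, Sued and Vieu proved that three averaged kernel estimates of a mean are root-$n$ consistent when responses are missing at random and the covariable lies in a semi-metric space. They left the limit law open. For deterministic bandwidths, under regularity and non-degeneracy conditions, we show that the asymptotic variance exceeds the efficiency bound by an amount comparable to an explicit functional of the law of the covariable. For every law on $\mathbb R^D$ and the usual kernels $(1-u^p)^q$, this functional vanishes on logarithmic average over small bandwidths if and only if the law is locally flat on the same average. Uniform small ball probabilities of non-integer order in $\mathbb R^D$ therefore force a loss of efficiency. We also construct random curves that satisfy all the hypotheses of the root-$n$ theorem and for which none of the three estimates has a root-$n$ limit law. On a variant of this example we find exactly how much smoothness each estimate needs for root-$n$ consistency.

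**Keywords:** averaged non-parametric estimates; missing at random; functional covariable; efficiency bound; tangent measure; limit law

## 1. Introduction

Suppose that a covariable $X$ is recorded on each of $n$ subjects, whereas a real response $Y$ is recorded only when an indicator $A$ equals one. The response is missing at random (MAR) if $Y$ and $A$ are independent given $X$ (see [1]). The mean $\mu=\mathbb E[Y]$ can then be recovered from the regression $r(x)=\mathbb E[Y|X=x]$ or from the propensity score $\pi(x)=\mathbb E[A|X=x]$. The efficiency bound for estimating it is (see [2])
$$V=\operatorname{Var}r(X)+\mathbb E\left[\frac{\operatorname{Var}(Y|X)}{\pi(X)}\right].$$

When $X$ has a regular density in $\mathbb R^D$, this bound is attained by kernel imputation (Cheng [3]) and by weighting with an estimated propensity score (Hirano *et al.* [4]). Lin and Han [5] give a general theory for imputation by linear smoothers. It assumes that the total weight received by an observation has the right limit, and they verify this for kernel weights under density assumptions (see also [6]). Matching on a fixed number of neighbours is inefficient because this weight stays random [7].

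Ferraty *et al.* [8] replaced the density by a two-sided bound on small ball probabilities in a semi-metric space. They proved root-$n$ consistency of three kernel estimates and posed asymptotic normality as an open question [8, Section 5.3.2]. Kurisu *et al.* [9] have since obtained normality of a weighting estimate with functional covariables under their own conditions, and [10] treats pointwise regression under singular laws. To our knowledge, no geometric condition on the law of $X$ was known to be necessary for efficiency.

This work shows how far the theorem of [8] can be strengthened. Section 2 recalls the estimates. Section 3 identifies their excess variance and states the main result: for Euclidean semi-metrics and the usual kernels, the excess disappears at most scales exactly when the law of $X$ is flat at most scales. Section 4 shows that the hypotheses of [8] do not imply a limit law. It also shows that, for small ball probabilities of power order, the smoothness required in [8] can be halved for the two imputation estimates, and in general no further, while it is essentially optimal for the Horvitz–Thompson estimate. Section 5 discusses the scope of the results.

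The main result is related to the theorems of Marstrand [11] and Preiss [12], which assume that the mass of small balls is asymptotic to a power of the radius. It is closer still to work on measures that give equal mass to all balls of equal radius centred on the support [13,14]. Efficiency gives less information, since it compares two balls only when their radius exceeds the distance between their centres. Our proof borrows magnification at a random scale from fractal geometry (see [15]) and the monotonicity formula from the theory of minimal surfaces (see [16]).

## 2. MAR modelling and estimates

### 2.1. *The model and the estimates*

Let $X$ take values in a separable semi-metric space $(\mathcal F,d)$ with its Borel $\sigma$-field. Write $P$ for its law, $S$ for the support of $P$, and $B(x,h)$ for open balls. Let $O_i=(X_i,Y_i,A_i)$, $i\le n$, be independent copies of $O=(X,Y,A)$. MAR is assumed throughout.

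For a kernel $K$ and a bandwidth $h$, put $K_h(x,y)=K(d(x,y)/h)$, $K_{ij}=K_h(X_i,X_j)$ and
$$N_i=\sum_{j\ne i}K_{ij},\qquad G_i=\sum_{j\ne i}A_jK_{ij},\qquad \hat r_i=\frac{1}{G_i}\sum_{j\ne i}A_jY_jK_{ij},\qquad \hat\pi_i=\frac{G_i}{N_i}.$$
The estimates of [8] are
$$\hat\mu_{\rm Reg}=\frac1n\sum_i\hat r_i,\qquad \hat\mu_{\rm Mix}=\frac1n\sum_i\{A_iY_i+(1-A_i)\hat r_i\},\qquad \hat\mu_{\rm HT}=\frac1n\sum_i\frac{A_iY_i}{\hat\pi_i}.$$
We write $\hat\mu$ for any of them. It is *root-$n$ consistent* if it is defined with probability tending to one and $\sqrt n(\hat\mu-\mu)=O_P(1)$.

### 2.2. *Assumptions and notation*

For $x\in S$, define
$$f_h(x)=\int K_h(x,y)\,dP(y),\qquad M_h(x)=\int\frac{K_h(x,y)}{f_h(y)}\,dP(y),\qquad \Lambda(h)=\mathbb E[(M_h(X)-1)^2].$$
Thus $M_h(x)$ is the total weight that the other points give to a point at $x$. For the uniform kernel it is the conjugate function of Aldaz [17]. By Fubini's theorem, $\mathbb E[M_h(X)]=1$ and, for bounded $g$,
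$$\mathbb E[g(X)(M_h(X)-1)]=\iint\frac{K_h(x,y)}{f_h(x)}\{g(y)-g(x)\}\,dP(x)\,dP(y).\tag{1}$$

The letters $c,C$ denote positive constants that may vary. A function $g$ is Lipschitz of order $b$ if $|g(x)-g(y)|\le Cd(x,y)^b$ on $S$. We use the following conditions.

- **C1** $K$ is non-increasing and right-continuous, positive on $[0,1)$, zero on $[1,\infty)$, and $K(0)=1$.
- **C2** $r$ and $\pi$ are Lipschitz of orders $b_r,b_\pi>0$, $\pi\ge\pi_0>0$, and $\mathbb E[Y^4|X]$ is bounded.
- **C3** $M_h(x)$ is bounded over $x\in S$ and $h\le1$.
- **C4** $h=h_n$ is deterministic, $h\to0$, and $n\underline f(h)/\log n\to\infty$, where $\underline f(h)=\inf_Sf_h$.

Clearly
$$\inf\nolimits_S f_h/\sup\nolimits_S f_h\le M_h\le\sup\nolimits_S f_h/\inf\nolimits_S f_h .\tag{2}$$
So C3 holds in the setting of [8], where $f_h$ is uniformly of the order of a small ball function $\phi(h)$. It also holds for every law on $\mathbb R^D$ (Lemma 5). Condition C4 is weaker than the requirement $\sqrt n\,\phi(h)\to\infty$ of [8].

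The efficient influence function is $\psi=r(X)-\mu+A\{Y-r(X)\}/\pi(X)$, with variance $V$. To each estimate we attach a variable $\zeta$ with $\mathbb E[\zeta|X]=0$:
$$\zeta_{\rm Reg}=\frac{A\{Y-r(X)\}}{\pi(X)},\qquad \zeta_{\rm Mix}=\{1-\pi(X)\}\zeta_{\rm Reg},\qquad \zeta_{\rm HT}=r(X)\Big\{1-\frac A{\pi(X)}\Big\}.$$
The model is *non-degenerate* if $\mathbb E[\zeta^2|X]\ge c_0>0$. This holds for all three estimates when $\operatorname{Var}(Y|X)$, $1-\pi$ and $|r|$ are bounded away from zero.

## 3. Excess variance and flatness

We give the main steps of each proof here. The lemmas are proved in the appendix.

### 3.1. *The asymptotic variance*

**Theorem 1.** *Assume C1–C4 and put $\psi_h=\psi+(M_h(X)-1)\zeta$. There are real numbers $\beta_n$ such that*
$$\sqrt n(\hat\mu-\mu-\beta_n)=\frac1{\sqrt n}\sum_{i=1}^n\psi_h(O_i)+o_P(1),\tag{3}$$
$$v_n:=\operatorname{Var}\psi_h=V+\mathbb E[\zeta^2(M_h(X)-1)^2]+o(1).\tag{4}$$
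*Along any subsequence with $v_n\to v$, the left side of (3) converges in law to $\mathcal N(0,v)$. Moreover $\beta_n=O(h^{b_r}+1/n)$ for $\hat\mu_{\rm Reg}$ and $\hat\mu_{\rm Mix}$, and $\beta_n=O(h^{b_\pi}+1/(n\underline f(h)))$ for $\hat\mu_{\rm HT}$.*

In a non-degenerate model we therefore have
$$c_0\Lambda(h)+o(1)\le v_n-V\le C\Lambda(h)+o(1).\tag{5}$$

*Remark 1.* Suppose that $P(B(x,h))\asymp h^s$ uniformly on $S$, with $s>0$. Theorem 1 gives root-$n$ consistency of $\hat\mu_{\rm Reg}$ and $\hat\mu_{\rm Mix}$ when $b_r>s/2$, with $h=n^{-1/(2b_r)}$. It gives that of $\hat\mu_{\rm HT}$ when $b_\pi\ge s$, with $h=n^{-1/(2s)}$. The bandwidth conditions of [8] require $b_r>s$ and $b_\pi>s$, respectively.

*Proof of Theorem 1.* Define $\tilde\mu$ like $\hat\mu$, with $0/0=0$ and with $\hat\pi_i$ replaced by $\tilde\pi_i=\max(\hat\pi_i,\pi_0/2)$. Put $\beta_n=\mathbb E[\tilde\mu]-\mu$ and $T=n\tilde\mu$. Let $T'$ be the same sum computed from $O_1,\dots,O_{n-1}$, with the same $h$.

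**Lemma 2.** *Under C1–C4, $\mathbb P(\tilde\mu=\hat\mu)\to1$, the numbers $\beta_n$ obey the bounds in Theorem 1, and $R_n=T-T'-\mu-\psi_h(O_n)$ tends to zero in $L^2$.*

The Efron–Stein inequality [18] states that $\operatorname{Var}W\le\sum_i\mathbb E[(W-W_i)^2]$ whenever $W_i$ does not depend on $O_i$. Applied to $W=T-\sum_i\{\mu+\psi_h(O_i)\}$, it gives $\operatorname{Var}W\le n\mathbb E[R_n^2]=o(n)$. This proves (3).

The cross term in $\operatorname{Var}\psi_h$ is twice the left side of (1), with $g(X)=\mathbb E[\psi\zeta|X]$. Expression (1) is $O(h)$ for bounded $g$ that are Lipschitz of order one. Such functions are dense in $L^1(P)$, so by C3 it tends to zero for every bounded $g$. This proves (4). The fourth moments of $\psi_h$ are bounded, and Lyapunov's theorem gives the limit laws. ∎

### 3.2. *Euclidean semi-metrics*

Projection semi-metrics, and the $L^2$ distance between curves sampled on a fixed grid, are Euclidean distances between finitely many features. We identify $X$ with these features and let $P$ be an arbitrary law on $\mathbb R^D$. In this subsection the kernel is
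$$K(u)=(1-u^p)^q\,\mathbf 1_{[0,1)}(u),\qquad p>0,\quad q\in\{0,1,2,\dots\}.\tag{6}$$
This covers the uniform, triangular, quadratic, biweight and tricube kernels.

Put $\chi(z)=(1-|z|)_+$. Let $\mathcal M$ be the set of Radon measures $\nu$ on $\mathbb R^D$ with $\int\chi\,d\nu=1$. It is Polish under vague convergence, and we fix a compatible metric bounded by one. For a Radon measure $\nu$ with $\nu(B(x,h))>0$, the *magnification* $\nu_{x,h}$ is the image of $\nu$ under $y\mapsto(y-x)/h$, normalized to lie in $\mathcal M$.

A member of $\mathcal M$ is *flat* if it is a multiple of Lebesgue measure on a linear subspace, of any dimension from $0$ to $D$. The flat measures form a compact set. Let $\rho(\nu)$ be the distance from $\nu$ to this set, and put
$$\alpha(h)=\mathbb E[\rho(P_{X,h})].$$
For example, $\alpha(h)\to0$ if $P$ has a density on a smooth submanifold. Finally, $\langle g\rangle_I$ denotes the average of $g$ over an interval $I$ with respect to $dh/h$.

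**Theorem 3.** *Let $K$ be of the form (6) and let $\varepsilon>0$. There are $\delta>0$ and $L>1$, depending only on $\varepsilon$, $D$ and $K$, such that the following hold for every law $P$ on $\mathbb R^D$.*

(a) *If $\alpha(h)\le\delta$, then $\Lambda(h)\le\varepsilon$.*

(b) *If $I=[h,h']$ with $h'\ge Lh>0$ and $\langle\Lambda\rangle_I\le\delta$, then $\langle\alpha\rangle_I\le\varepsilon$.*

*In particular, as $h\to0$, $\langle\Lambda\rangle_{[h,1]}\to0$ if and only if $\langle\alpha\rangle_{[h,1]}\to0$.*

Under the small ball hypothesis of [8], this becomes a lower bound.

**Corollary 4.** *Let $K$ be of the form (6). Let $P$ be a law on $\mathbb R^D$ with $\phi(h)\le P(B(x,h))\le\kappa\phi(h)$ for $x\in S$ and small $h$. Suppose that $\phi(th)/\phi(h)\to t^s$ as $h\to0$ for every $t>0$, and that $s$ is not an integer.*

(a) *There are $\delta>0$ and $L>1$, depending only on $s,\kappa,D,K$, such that $\langle\Lambda\rangle_{[h,Lh]}\ge\delta$ for all small $h$.*

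(b) *Suppose also that $q\ge1$, that C2 and C4 hold, that the model is non-degenerate, and that $h_{n+1}/h_n\to1$. Then $\limsup v_n\ge V+c_0\delta$.*

*Proof of Theorem 3.*

(i) *Three lemmas.* The first starts from a classical covering bound (see [19]).

**Lemma 5.** *There is $C=C(D,K)$ such that, for all $P$, $h>0$, $R\ge1$, $y\in\mathbb R^D$ and Borel $g\ge0$:*

(a) $\displaystyle\int_{B(y,Rh)}\frac{dP(x)}{P(B(x,h/2))}\le CR^D$, *and* $M_h\le C$;

(b) $\displaystyle\mathbb E\int_{B(0,R)}g(X+hz)\,dP_{X,h}(z)\le CR^D\,\mathbb E[g(X)]$;

(c) $\displaystyle(\mathbb E[g(X)])^2\le C\,\mathbb E\int\chi(z)g(X+hz)\,dP_{X,h}(z)$ *if $g\le1$.*

For a Radon measure $\nu$ and $x$ in its support, put $f_t^\nu(x)=\int K_t(x,y)\,d\nu(y)$ and
$$e_t^\nu(x)=\int K_t(x,y)\Big\{\frac1{f_t^\nu(x)}-\frac1{f_t^\nu(y)}\Big\}\log\frac{f_t^\nu(y)}{f_t^\nu(x)}\,d\nu(y).$$
The integrand is non-negative. If $\nu=P_{x,h}$, then $e_t^\nu(z)=e_{th}^P(x+hz)$.

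**Lemma 6.** *For $0<\eta\le1$, $\mathbb E[e_h^P(X)]\le2\eta+C_\eta\Lambda(h)^{1/2}$, where $C_\eta$ depends only on $\eta,D,K$.*

The third lemma is the geometric core of the proof.

**Lemma 7.** *There is a countable family $\mathcal R$ of smooth, radial, compactly supported functions on $\mathbb R^D$, each constant near the origin, with the following property. Let $\nu$ be a Radon measure such that, for every $\varphi\in\mathcal R$, the restriction of $\varphi*\nu$ to the support of $\nu$ is locally constant. Then $\rho(\nu_{x,t})\to0$ as $t\to0$, for $\nu$-almost every $x$.*

We also use the extended continuous mapping theorem in this form. Let $\nu_k\to\nu$ vaguely, and let $g_k$ be uniformly bounded and vanish outside a fixed ball. If, for $\nu$-almost every $z$, $g_k(z_k)\to g(z)$ whenever $z_k\to z$, then
$$\int g_k\,d\nu_k\to\int g\,d\nu.\tag{7}$$

(ii) *Proof of (a).* We have $M_h(x)=\mathsf M(P_{x,h})$, where $\mathsf M(\nu)=\int K(|z|)f_1^\nu(z)^{-1}d\nu(z)$. Let $\nu_k\to\nu$ with $\nu$ flat. On the support of $\nu$, the function $f_1^\nu$ equals a constant $c_\nu>0$, and unit spheres centred there are $\nu$-null. By (7), $f_1^{\nu_k}(z_k)\to c_\nu$ whenever $z_k$ tends to a point of that support. A second use of (7) gives
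$$\liminf_k\mathsf M(\nu_k)\ge\lim_k\int\frac{K(|z|)}{\max(f_1^{\nu_k}(z),c_\nu)}\,d\nu_k(z)=1.$$
By compactness, for each $\eta>0$ there is $\eta'>0$ such that $\rho(\nu)<\eta'$ implies $\mathsf M(\nu)>1-\eta$. Since $M_h$ is bounded and has mean one,
$$\Lambda(h)\le C\,\mathbb E|M_h(X)-1|=2C\,\mathbb E[(1-M_h(X))_+]\le2C\{\eta+\alpha(h)/\eta'\}.$$
This proves (a). Averaging the last bound over $h$ gives the "if" part of the final assertion.

(iii) *A random limit measure.* Suppose that (b) fails. Then there are laws $P^k$ and intervals $I_k$, of logarithmic length tending to infinity, such that $\langle\Lambda^k\rangle_{I_k}\to0$ and $\langle\alpha^k\rangle_{I_k}>\varepsilon$.

Draw $h_k$ from $I_k$ with law proportional to $dh/h$. Independently draw $Z_k$ from $P^k$, and put $\nu_k=P^k_{Z_k,h_k}$. The total variation distance between the laws of $h_k$ and $th_k$ tends to zero, locally uniformly in $t\in(0,\infty)$. Since $\Lambda^k$ and $\alpha^k$ are uniformly bounded,
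$$\mathbb E[\Lambda^k(th_k)]\to0\ \text{ locally uniformly in }t,\qquad \liminf_k\mathbb E[\alpha^k(th_k)]\ge\varepsilon.\tag{8}$$
Lemma 5(b) gives $\mathbb E[\nu_k(B(0,R))]\le CR^D$, so the $\nu_k$ are tight in $\mathcal M$. Along a subsequence they converge in law to a random measure $\nu$.

(iv) *The limit satisfies the hypothesis of Lemma 7.* Fix $\varphi\in\mathcal R$ and write $\varphi(z)=\Phi(|z|^p)$. The function $\Phi$ is smooth, and its derivatives have compact support in $(0,\infty)$. Taylor's formula reads
$$\Phi(v)=\frac{(-1)^{q+1}}{q!}\int_v^\infty(\tau-v)^q\Phi^{(q+1)}(\tau)\,d\tau .$$
Substituting $\tau=t^p$, we find $0<t_0<t_1$ and a bounded function $w$ such that $\varphi*\lambda=\int_{t_0}^{t_1}f_t^\lambda\,w(t)\,dt$ for every $\lambda\in\mathcal M$.

For an integer $R\ge1$, define
$$Q(\lambda)=\iint(R-|x|)_+\,(t_0/2-|x-y|)_+\,\{\varphi*\lambda(x)-\varphi*\lambda(y)\}^2\,d\lambda(x)\,d\lambda(y).$$
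This is continuous on $\mathcal M$, because vague convergence implies locally uniform convergence of $\varphi*\lambda$.

Where the integrand is non-zero and $t\in[t_0,t_1]$, we have $K_t(x,y)\ge K(1/2)$. There, too, $f_t^\lambda(x)$ and $f_t^\lambda(y)$ are at most $m_\lambda=\lambda(B(0,R+2t_1))$. For $0<u,u'\le m$ one has $(u-u')^2\le m^3(1/u-1/u')\log(u'/u)$. The Cauchy–Schwarz inequality in $t$ therefore gives
$$Q(\lambda)\le C_{\varphi,R}\,m_\lambda^3\int_{t_0}^{t_1}\int_{B(0,R)}e_t^\lambda\,d\lambda\,dt.$$

Take $\lambda=\nu_k$. The factor $m_{\nu_k}$ is bounded in probability. By Lemmas 5(b) and 6, the double integral has expectation at most
$$CR^D\int_{t_0}^{t_1}\big\{2\eta+C_\eta(\mathbb E[\Lambda^k(th_k)])^{1/2}\big\}\,dt$$
for every $\eta\in(0,1]$. By (8), $Q(\nu_k)\to0$ in probability. Hence, almost surely, $Q(\nu)=0$ for all $R$ and all $\varphi\in\mathcal R$. The integrand of $Q$ is continuous, so $\varphi*\nu(x)=\varphi*\nu(y)$ for all $x,y$ in the support of $\nu$ with $|x-y|<t_0/2$.

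(v) *Conclusion.* Put $\Gamma_t(\lambda)=\int\chi(z)\rho(\lambda_{z,t})\,d\lambda(z)\in[0,1]$. If $\lambda_k\to\lambda$ and $z_k$ tends to a point $z$ of the support of $\lambda$, then $(\lambda_k)_{z_k,t}\to\lambda_{z,t}$. So $\Gamma_t$ is continuous by (7).

Apply Lemma 5(c), conditionally on $h_k$, to $g(y)=\rho(P^k_{y,th_k})$. With Jensen's inequality this gives
$$(\mathbb E[\alpha^k(th_k)])^2\le C\,\mathbb E[\Gamma_t(\nu_k)].$$
By (8), $\varepsilon^2\le C\,\mathbb E[\Gamma_t(\nu)]$ for every $t>0$, with $C$ independent of $t$. But Lemma 7 and dominated convergence show that the right side tends to zero as $t\to0$. This contradiction proves (b), and with it the "only if" part of the final assertion. ∎

*Proof of Corollary 4.* Fix $t>1$ such that $t^{|s-m|}>4\kappa$ for every integer $m$. The ratio $\nu(B(0,t))/\nu(B(0,1))$ is continuous at each flat measure, where it equals $t^m$ for some integer $m$. By compactness there is $\varepsilon>0$ such that the ratio is within a factor 2 of some $t^m$ whenever $\rho(\nu)\le2\varepsilon$.

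For $\nu=P_{x,h}$ with $x\in S$ and $h$ small, the ratio is within a factor $2\kappa$ of $t^s$. Hence $\alpha(h)\ge2\varepsilon$ for small $h$, and Theorem 3(b) gives (a).

If $q\ge1$, then $K$ is uniformly continuous. So $|K_h-K_{h'}|\le o(1)\mathbf 1\{d<2h\}$ as $h'/h\to1$. Also $P(B(x,2h))\le C\underline f(h)$ on $S$ for small $h$. It follows that $\sup_S|M_h-M_{h'}|\to0$ as $h\to0$ and $h'/h\to1$. Every small $h$ lies between two consecutive terms of $(h_n)$, so (a) gives $\limsup\Lambda(h_n)\ge\delta$. Now apply (5). ∎

## 4. Two examples with curves

### 4.1. *Presentation of the model*

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-1,0,1\}$. Let $u_{k,a}$, for $k\ge1$ and $a\in\{-1,0,1\}$, be tent functions on $[0,1]$ of height one with disjoint supports. For a set $J$ of positive integers, consider the continuous random curve
$$X=\sum_{k\in J}2^{-k}\xi_k\,u_{k,0}+\sum_{k\notin J}2^{-k}u_{k,\xi_k},$$
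with the uniform distance. Identifying a curve with its digits, we have $d(x,y)=\sup_k2^{-k}d_k(x_k,y_k)$. Here $d_k(a,a')=|a-a'|$ for $k\in J$, and $d_k(a,a')=\mathbf 1\{a\ne a'\}$ otherwise.

If $2^{-k}<t\le2^{1-k}$, then $y\in B(x,t)$ means that $y_j=x_j$ for $j<k$ and $d_k(x_k,y_k)\le1$. Hence
$$P(B(x,t))=\begin{cases}2\cdot3^{-k}&\text{if }k\in J\text{ and }x_k\ne0,\\ 3\cdot3^{-k}&\text{otherwise.}\end{cases}\tag{9}$$
With $s=\log_23$, this gives $\tfrac23t^s\le P(B(x,t))\le3t^s$ for $t\le1$. Under C1 we get $f_h\asymp h^s$ uniformly, so C3 holds.

### 4.2. *The results*

**Theorem 8.** *Let $K$ satisfy C1 and let $\hat\mu$ be any of the three estimates.*

(a) *Let $J$ consist of the integers in the intervals $[j!,(j+1)!)$ with $j\ge2$ even. Take any non-degenerate model satisfying C2, and any bandwidths satisfying C4 and $h_n=O(n^{-a})$ for some $a>0$. Then $V=\liminf v_n<\limsup v_n$, and no real sequence $c_n$ makes $\sqrt n(\hat\mu-c_n)$ converge in law.*

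(b) *Let $J$ contain all positive integers. Let $0<b\le s/2$ for $\hat\mu_{\rm Reg}$ and $\hat\mu_{\rm Mix}$, and $0<b<s$ for $\hat\mu_{\rm HT}$. There is a model satisfying C2 with $b_r=b_\pi=b$ in which no deterministic sequence $h_n\to0$ makes $\hat\mu$ root-$n$ consistent.*

Part (b) shows that the thresholds of Remark 1 are exact for this covariable.

Part (a) answers the question of [8] in the negative. To see this, take $X$, $Y\sim\mathcal N(1,1)$ and $A\sim\text{Bernoulli}(1/2)$ independent, with the triangular kernel and $h_n=n^{-3/10}$. Hypotheses H0–H4 of [8] hold with $\phi(h)=\min(h^s,1)$ and $b_r=b_\pi=2$, and $\sqrt n\,h^2\to0$. The $\epsilon$-entropy of $S$ is $s\log(1/\epsilon)+O(1)$, and $\sqrt n\,h^s$ grows like a positive power of $n$, so H5 and H6 hold too. Any other bandwidths allowed by [8, Theorem 1] are also covered by (a).

The proof rests on one lemma. Put $g_k(x)=\mathbf 1\{x_k=0\}$.

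**Lemma 9.** *Assume C1 and $h\le1$. Then $\mathbb E[g_k(X)(M_h(X)-1)]\ge0$ for every $k\in J$. If $J$ contains every $k$ with $h/4<2^{-k}<h$, then for one such $k$ this expectation is at least a constant $c_K>0$.*

*Proof of Theorem 8.*

(i) *Proof of (a).* The assumptions give $\log_2(1/h_n)\asymp\log n$. Along $n_j=2^{\lceil j!\sqrt j\rceil}$, the number $\log_2(1/h)$ eventually lies in $[j!,(j+1)!)$, and its distance to both endpoints tends to infinity.

For large even $j$, Lemma 9 and the Cauchy–Schwarz inequality give $\Lambda(h)\ge c_K^2$.

For odd $j$, write $K(u)=\omega((u,1])$ for a probability measure $\omega$ on $(0,1]$, so that
$$f_h(x)=\int P(B(x,uh))\,d\omega(u).\tag{10}$$
By (9), the integrand does not depend on $x$ for $u\in[\eta_j,1]$, where $\eta_j\to0$. So the oscillation of $f_h$ on $S$ is at most $3(\eta_jh)^s$, and $\Lambda(h)\to0$ by (2).

By (5) and Theorem 1, the left side of (3) has two normal subsequential limits with different variances. A limit law of $\sqrt n(\hat\mu-c_n)$ would be a translate of both, which is impossible.

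(ii) *Preparation for (b).* In the models below, $\pi_0\le\pi\le1/2$. We have $\mathbb P(N_1=0\,|\,O_1)\ge(1-3h^s)^{n-1}$ for small $h$. If $nh^s$ is bounded along a subsequence, each estimate is therefore undefined with non-vanishing probability. So we may assume that $nh^s\to\infty$.

Put $r_*=\sum_k2^{-kb}g_k$. This function is bounded. It is Lipschitz of order $b$, because two curves whose digits first differ at place $k$ are at distance at least $2^{-k}$. By Lemma 9,
$$B_h:=\mathbb E[r_*(X)(M_h(X)-1)]\ge ch^b.$$

(iii) *The imputation estimates.* Take $Y=r_*(X)$ and $\pi=1/2$. The variables $U_i=h^{-b}\{\hat r_i-r_*(X_i)\}$, set to zero when $G_i=0$, are bounded. Each is a ratio whose numerator and denominator, divided by $nf_h(X_i)$, have variance $O(1/(nh^s))$ given $X_i$. Hence $U_i-\bar U(X_i)\to0$ in probability, and so in $L^1$, where
$$\bar U(x)=\frac{1}{h^bf_h(x)}\int K_h(x,y)\{r_*(y)-r_*(x)\}\,dP(y).$$
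The function $\bar U$ is bounded and has mean $h^{-b}B_h$ by (1). Thus, where the estimate is defined,
$$\hat\mu_{\rm Reg}-\mu=B_h+o_P(h^b)+O_P(n^{-1/2}).$$
The same holds for $\hat\mu_{\rm Mix}$ with $B_h/2$. If $b\le s/2$, then $nh^{2b}\ge nh^s\to\infty$, and root-$n$ consistency fails.

(iv) *The Horvitz–Thompson estimate.* Take $Y=1$ and $\pi=e^{-r_*}/2$, and write $\pi_1=\pi(X_1)$. Where it is defined, $\hat\mu_{\rm HT}\ge\tilde\mu$. Moreover $\beta_n=\mathbb E[\pi_1/\tilde\pi_1-1]$, and
$$\frac{\pi_1}{\tilde\pi_1}-1=\frac{\pi_1-\tilde\pi_1}{\pi_1}+\frac{(\pi_1-\tilde\pi_1)^2}{\pi_1\tilde\pi_1}.\tag{11}$$
By Chernoff's bound, $\tilde\pi_1=\hat\pi_1$ outside an event of probability $O(e^{-cnh^s})$. Therefore
$$\beta_n\ge\mathbb E[1-\hat\pi_1/\pi_1]+\mathbb E[(\hat\pi_1-\pi_1)^2]-O(e^{-cnh^s}).$$

Condition on the covariables, with $N_1>0$. The first expectation becomes a kernel average of the quantities
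$$1-\pi(X_j)/\pi_1=r_*(X_j)-r_*(X_1)+O(h^{2b}).$$
As in (iii), it contributes at least $B_h+o(h^b)$. The second is at least the conditional variance of $\hat\pi_1$, and hence at least $c/\#\{j\ne1:K_{1j}>0\}$. This count lies in $[1,6nh^s]$ with probability tending to one. Thus
$$\beta_n\ge c\{h^b+1/(nh^s)\}\ge cn^{-b/(b+s)},$$
and $\sqrt n\beta_n\to\infty$ when $b<s$.

After passing to a subsequence, either C4 holds or $nh^s=O(\log n)$. In the first case, (3) finishes the proof. In the second, $\beta_n\ge c/\log n$. Deleting an observation changes only its own term of $n\tilde\mu$ and those of its neighbours, and all terms are bounded. The Efron–Stein inequality then gives $\operatorname{Var}\tilde\mu=O((\log n)^2/n)$, so again $\sqrt n(\tilde\mu-1)\to\infty$ in probability. ∎

## 5. Discussion

### 5.1. *Illustrations of the loss*

The simulations of [8] use curves $X(t)=Z\cos2t$, the $L^2$ distance and the quadratic kernel. Keep these choices, but give $Z$ the middle-thirds Cantor law. In any non-degenerate model satisfying C2 with $b_r=b_\pi=1$, the bandwidth $h_n=n^{-2/3}$ makes $\sqrt n\beta_n\to0$ for all three estimates. By Corollary 4, none of them is efficient.

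The loss can be arbitrarily large. For the covariable of Theorem 8(b) and the uniform kernel, (9) shows that $M_h$ equals $4/3$ with probability $1/3$ and $5/6$ otherwise. So $\mathbb E[M_h^2]=19/18$ for every $h\le1$. If $m$ independent curves are placed side by side, balls and weights factorize. For $(Y,A)$ independent of $X$ and $Y$ non-constant, the estimate $\hat\mu_{\rm Reg}$ then has $v_n/V=(19/18)^m$.

### 5.2. *Comments on the hypotheses*

Averaging over bandwidths cannot be removed from Corollary 4(a). For the Cantor law and the uniform kernel, $f_h$ is constant on $S$ when $h=3^{-k}$, so $\Lambda(3^{-k})=0$.

Nor can $\mathbb R^D$ be replaced by a Hilbert space. Take orthonormal vectors $u_w$ indexed by finite words and put $X=\sum_k2^{-k}u_{(\xi_1,\dots,\xi_k)}$. The mass of a ball is of order $h^{\log_23}$ and does not depend on its centre in $S$, so $\Lambda\equiv0$.

### 5.3. *On possible extensions*

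Our lower bounds concern the three estimates of [8], not all estimators. Cross-fitted doubly robust estimates attain $V$ whenever $r$ and $\pi$ can be estimated fast enough [20]. The form (6) was needed to represent radial test functions, and we do not know whether Theorem 3 holds for every kernel satisfying C1. Data-driven bandwidths and the bootstrap are not treated here.

## Appendix: Proofs of technical lemmas

### A.1. *Proof of Lemma 2*

Primes denote quantities computed without $O_n$. Let $\mathcal G$ be the $\sigma$-field generated by the pairs $(X_i,A_i)$. Let $\Omega_n\in\mathcal G$ be the event that all the ratios
$$\frac{N_i}{nf_h(X_i)},\qquad \frac{G_i}{n\pi(X_i)f_h(X_i)},$$
and their primed versions, are within $\eta_n$ of one. By C2, C4 and Chernoff's bound given $X_i$, we can choose $\eta_n\to0$ with $\mathbb P(\Omega_n^c)=O(n^{-10})$.

On $\Omega_n$ we have $\tilde\mu=\hat\mu$ for large $n$. Since $|T|+|T'|\le Cn\max_j|Y_j|$, the $L^4$ norm of $R_n$ is $O(n^{5/4})$. Thus $\mathbb E[R_n^2\mathbf 1_{\Omega_n^c}]\to0$.

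On $\Omega_n$, direct subtraction shows that $T-T'$ equals, for the three estimates in turn,
$$\hat r_n+A_n\sum_{i<n}\frac{K_{in}}{G_i}(Y_n-\hat r_i'),$$
$$A_nY_n+(1-A_n)\hat r_n+A_n\sum_{i<n}(1-A_i)\frac{K_{in}}{G_i}(Y_n-\hat r_i'),$$
$$\frac{A_nY_n}{\hat\pi_n}+\sum_{i<n}A_iY_i\frac{K_{in}}{G_i}\Big(1-\frac{A_n}{\hat\pi_i'}\Big).$$
Put $w_i=K_{in}/\{(n-1)f_h(X_i)\}$. We use three facts, in which all $o(1)$ terms are uniform.

1. Let $Z$ be one of $1$, $1-A$, $AY$, $|Y|$. Given $O_n$, the sum $\sum_{i<n}w_iZ_i$ has independent terms and variance at most $CM_h(X_n)/(n\underline f(h))=o(1)$. Its mean is bounded, by C3. In the first three cases the mean equals $M_h(X_n)\mathbb E[Z|X=X_n]+o(1)$, by C2.

2. On $\Omega_n$, $K_{in}/G_i=(1+o(1))w_i/\pi(X_n)$. Also $\hat\pi_n$, and every $\hat\pi_i'$ with $w_i>0$, equal $\pi(X_n)+o(1)$.

3. By MAR, given $\mathcal G$ the $Y_j$ are independent, with means $r(X_j)$ and bounded variances. So on $\Omega_n$, $\mathbb E[(\hat r_i'-r(X_n))^2|\mathcal G]\le Ch^{2b_r}+C/G_i'=o(1)$ whenever $w_i>0$, and likewise for $\hat r_n$. By Minkowski's inequality, $\sum_iw_i|\hat r_i'-r(X_n)|$ has conditional $L^2$ norm $o(1)\sum_iw_i$.

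Up to errors tending to zero in $L^2$, the three expressions therefore equal the values at $O_n$ of
$$r+M_h\frac{A(Y-r)}\pi,\qquad r+A(Y-r)\Big\{1+M_h\frac{1-\pi}\pi\Big\},\qquad \frac{AY}\pi+M_h\,r\Big(1-\frac A\pi\Big).$$
Each of these is the corresponding $\mu+\psi_h$. This proves $R_n\to0$ in $L^2$.

For the imputation estimates, $\beta_n$ is $\mathbb E[\hat r_1-r(X_1)]$ or $\mathbb E[(1-A_1)(\hat r_1-r(X_1))]$. When $G_1>0$, $\mathbb E[\hat r_1|\mathcal G]$ is an average of values of $r$ on $B(X_1,h)$. So $\beta_n=O(h^{b_r}+n^{-10})$.

For the Horvitz–Thompson estimate, $\beta_n=\mathbb E[r(X_1)(\pi(X_1)/\tilde\pi_1-1)]$. Given the covariables, with $N_1>0$, the variable $\hat\pi_1$ has mean $\pi(X_1)+O(h^{b_\pi})$ and variance at most $1/N_1$. The events $\{\tilde\pi_1\ne\hat\pi_1\}$ and $\{N_1<n\underline f(h)/2\}$ have probability $O(n^{-10})$. The algebraic identity (11) now gives the stated bound. ∎

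### A.2. *Proof of Lemma 5*

Cover $B(y,Rh)$ by at most $CR^D$ cubes of diameter less than $h/2$. If $x$ lies in such a cube, then $B(x,h/2)$ contains the cube. So each cube contributes at most one to the integral in (a). The bound on $M_h$ follows from $f_h(x)\ge K(1/2)P(B(x,h/2))$.

For $\theta\ge0$, Fubini's theorem gives
$$\mathbb E\int\theta(z)g(X+hz)\,dP_{X,h}(z)=\int g\,m_\theta\,dP,\qquad m_\theta(y)=\int\frac{\theta((y-x)/h)}{\int\chi((z-x)/h)\,dP(z)}\,dP(x).$$
The inner denominator lies between $P(B(x,h/2))/2$ and $P(B(x,h))$. For $\theta=\mathbf 1_{B(0,R)}$, part (a) gives $m_\theta\le CR^D$, which proves (b).

For $\theta=\chi$, restricting the integral to $x\in B(y,h/2)$ gives
$$m_\chi(y)\ge\frac{P(B(y,h/2))}{2P(B(y,2h))}.$$
By Fubini's theorem and (a), $\int m_\chi^{-1}dP\le C$. Hence $(\int g\,dP)^2\le C\int g^2m_\chi\,dP\le C\int g\,m_\chi\,dP$, which is (c). ∎

### A.3. *Proof of Lemma 6*

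Put $g(x)=\int e^{-\eta|x-y|/h}dP(y)$ and $\ell=\log(g/f_h)$. The function $\log g$ is Lipschitz with constant $\eta/h$, and $\ell\ge-1$. By Fubini's theorem and Lemma 5(a),
$$\int e^\ell\,dP\le C\sum_{j\ge1}j^De^{-\eta(j-1)}.$$
Since $\ell^2\le1+2e^\ell$, the norm of $\ell$ in $L^2(P)$ is bounded in terms of $\eta,D,K$.

Let $(X,X')$ have law $K_h(x,y)f_h(x)^{-1}dP(x)\,dP(y)$. Its marginals are $P$ and $M_hP$, and $|X-X'|<h$. The variable
$$Z=\log\frac{f_h(X')}{f_h(X)}=\log\frac{g(X')}{g(X)}+\ell(X)-\ell(X')$$
is therefore integrable. By the symmetry of $K_h$,
$$\mathbb E[e_h^P(X)]=2\mathbb E[Z]\le2\eta+2\int\ell\,(1-M_h)\,dP.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.4. *Proof of Lemma 7*

Fix a smooth non-increasing function $\gamma$ on $[0,\infty)$, equal to one on $[0,1/4]$ and to zero on $[1,\infty)$. For rational $0<u<t$, put
$$\Psi(v)=\gamma(v/t^2)-\gamma(v/u^2),\qquad \varphi(z)=-\int_{|z|^2}^\infty\Psi(v)\,dv.$$
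These functions $\varphi$ form the family $\mathcal R$. All submanifolds below are smooth and embedded.

(i) *Decomposition by dimension.* Choose a finite measure equivalent to $\nu$. For $m<D$, let $W_m$ be a countable union of $m$-dimensional submanifolds of maximal mass for this measure. It exists, as the union of a maximizing sequence. Put $W_D=\mathbb R^D$.

The sets $W_m\setminus\bigcup_{j<m}W_j$ split the support of $\nu$ into countably many disjoint Borel pieces $E$. Each piece lies in a submanifold $\Sigma$ of some dimension $m$. By maximality, $\nu|_E$ charges no submanifold of dimension less than $m$.

At an atom the magnifications tend to the Dirac mass, which is flat. So fix a piece with $m\ge1$. It contains no atom.

(ii) *The Laplacian vanishes.* Let $F=\varphi*\nu$ with $\varphi\in\mathcal R$. This function is smooth, and by hypothesis it takes countably many values on the support of $\nu$. For each value $c$, the set $\{x\in\Sigma:F(x)=c,\ \nabla_\Sigma F(x)\ne0\}$ is empty or a submanifold of dimension $m-1$. Hence $\nabla_\Sigma F=0$ at $\nu$-almost every point of $E$.

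Apply the same argument to the first partial derivatives of $F|_\Sigma$ in countably many charts. It shows that the second derivatives also vanish $\nu$-almost everywhere on $E$. Since $\mathcal R$ is countable, $\nu$-almost every $x\in E$ satisfies $\Delta_\Sigma(\varphi*\nu)(x)=0$ for all $\varphi\in\mathcal R$, where $\Delta_\Sigma$ is the Laplace–Beltrami operator.

(iii) *Monotonicity.* Fix such a point $x$. Let $\Pi$ be the orthogonal projection on the tangent space of $\Sigma$ at $x$. Let $H$ be the mean curvature vector there, that is, the Laplacian of the inclusion of $\Sigma$ in $\mathbb R^D$.

At $x$, the function $y\mapsto|y-z|^2$ on $\Sigma$ has gradient $2\Pi(x-z)$ and Laplacian $2m+2H\cdot(x-z)$. With $v=|x-z|^2$, step (ii) therefore reads
$$\int\big[\Psi(v)\{m+H\cdot(x-z)\}+2\Psi'(v)|\Pi(x-z)|^2\big]\,d\nu(z)=0.$$
The terms coming from $\gamma(v/u^2)$ are $O(\nu(B(x,u)))$. They vanish as $u\to0$, because $x$ is not an atom.

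Put $\Theta(t)=\int\gamma(v/t^2)\,d\nu(z)$. Since $\gamma'\le0$ and $|\Pi(x-z)|^2\le v$, we obtain
$$(m-|H|t)\,\Theta(t)\le-\frac2{t^2}\int\gamma'(v/t^2)\,|\Pi(x-z)|^2\,d\nu(z)\le t\,\Theta'(t).$$
This holds for rational $t$, and by continuity for all $t>0$. So $t^{-m}e^{|H|t}\Theta(t)$ is non-decreasing, and $\nu(B(x,t/2))\le\Theta(t)\le C_xt^m$ for $t\le1$.

(iv) *Flatness.* The upper $m$-dimensional density of $\nu$ is thus finite $\nu$-almost everywhere on $E$. By the density comparison theorem [21, Theorem 6.9], $\nu|_E$ is absolutely continuous with respect to $m$-dimensional Hausdorff measure. So it has a density $g$ with respect to the volume measure of $\Sigma$.

By the Lebesgue–Besicovitch differentiation theorem [21, Chapter 2], $\nu$-almost every $x\in E$ is a Lebesgue point of $g$ with $0<g(x)<\infty$, and satisfies $\nu(B(x,t)\setminus E)=o(\nu(B(x,t)))$. At such a point, $\nu_{x,t}$ converges to the flat measure on the tangent space of $\Sigma$. ∎

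### A.5. *Proof of Lemma 9*

Let $k\in J$. Write $x^0$ for $x$ with its $k$th digit replaced by zero. With $\omega$ as in (10), put $\omega_k=\omega\{u:2^{-k}<uh\le2^{1-k}\}$. By (9) and (10),
$$f_h(x^0)-f_h(x)=3^{-k}\omega_k\qquad\text{if }x_k\ne0.$$
By (1) and symmetry,
$$\mathbb E[g_k(X)(M_h(X)-1)]=\iint_{x_k\ne0,\ y_k=0}K_h(x,y)\Big\{\frac1{f_h(x)}-\frac1{f_h(y)}\Big\}\,dP(x)\,dP(y).$$
Exchange all digits of $x$ and $y$ except the $k$th. This preserves $P\otimes P$, the domain of integration and $d(x,y)$, and it turns $y$ into $x^0$. So $f_h(y)$ may be replaced by $f_h(x^0)$. Since $f_h\le3h^s$, the difference in braces is then at least $3^{-k}\omega_k/(9h^{2s})\ge0$.

For fixed $x$ with $x_k\ne0$, consider the points $y$ with $y_k=0$ and $y_j=x_j$ for $j<k$. They have mass $3^{-k}$ and satisfy $K_h(x,y)=K(2^{-k}/h)\ge\omega_k$. Hence
$$\mathbb E[g_k(X)(M_h(X)-1)]\ge\tfrac2{27}\,\omega_k^2\,(2^{-k}/h)^{2s}.$$

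Finally, $(h/2,h]$ meets at most two of the intervals $(2^{-k},2^{1-k}]$, and their indices satisfy $h/4<2^{-k}<h$. Since $\omega((1/2,1])=K(1/2)$, one of them has $\omega_k\ge K(1/2)/2$. The lemma follows with $c_K=4^{-2s}K(1/2)^2/54$. ∎
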